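# The Loewner Infimum of Koopman Cost Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Koopman–Riccati synthesis, each stabilizing policy $\pi$ of an input-affine system has a positive operator $P_\pi$ whose kernel quadratic form is the closed-loop cost. For a linear system, the Riccati solution is the least of these operators. We ask what takes its place for a smooth nonlinear system whose state cost is a finite sum of squared outputs. If the state dimension is at least two, and the system is real-analytic or has a complete stabilized closed loop, we prove that the operators $P_\pi$ have a greatest positive lower bound in the Loewner order. Under an additional accessibility condition, this infimum has finite rank, with a sharp bound, and is given by an ordinary matrix Riccati equation. That equation retains only the part of the plant that responds linearly to inputs and outputs. For a generic polynomial drift with a constant input field and cost $|x|^2+|u|^2$, the infimum is zero. Finally, if the linearization is controllable and observable, then $\pi\mapsto P_\pi$ has a least value, or even a stationary point, only when a global change of coordinates makes the plant and its outputs linear.

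## 1 Introduction

Koopman methods aim to carry linear control design over to nonlinear systems [1]. Consider the optimal control problem

$$
\dot x=f_0(x)+\sum_{j=1}^{d_u}u_jf_j(x),\qquad \text{minimize }\int_0^\infty\big(|h(x)|^2+|u|^2\big)\,dt, \tag{1}
$$

with $d_x$ states and $d_y$ outputs $h=(h_1,\dots,h_{d_y})$. The central object of its operator formulation is the cost operator of a stabilizing policy [2, 3, 4]. In the version of Tang [2], this operator acts on a reproducing kernel Hilbert space (RKHS) with feature map $\mathring\phi$:

$$
P_\pi=\int_0^\infty T_\pi^{t*}\Big(Q+\sum_{j}\pi_j\times\pi_j\Big)T_\pi^t\,dt,\qquad Q=\sum_k h_k\times h_k. \tag{2}
$$

Here $T_\pi^t$ is the closed-loop Perron–Frobenius semigroup and $\times$ is the outer product. Policies can then be compared in two ways.

- *Pointwise order.* One compares the costs $v_\pi(x)=\langle\mathring\phi(x),P_\pi\mathring\phi(x)\rangle$ at each state. This is the order of dynamic programming.
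- *Loewner order.* One asks whether $P_{\pi'}-P_\pi$ is positive semidefinite. This is the order of linear Riccati theory.

**The Loewner order before and after lifting.** For a linear system under linear feedback, the two orders coincide. The stabilizing Riccati solution is the least cost matrix, Kleinman's iterates decrease to it, and it is the greatest solution of a linear matrix inequality [5, 6, 7]. After lifting, the features fill only a $d_x$-dimensional subset of an infinite-dimensional space, and the two orders separate. The distinction matters in [2, Section 4.1]. There the operator Riccati equation is derived from $\mathrm DP_\pi=0$, which is the first-order condition for a least element in the Loewner order.

**Problem of interest: the infimum of the cost operators.** Do the operators $P_\pi$ of a nonlinear system have a greatest lower bound? If so, what is it, and when does a policy attain it? Existence does not follow from general principles. Two self-adjoint operators have an infimum only if they are comparable [8], and the same holds for two positive definite matrices within the positive cone [9].

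### 1.1 Relevant Works

**Operator Lyapunov and Riccati equations.** Breiten and Höveler [3] study the cost operator of an autonomous system. In [4], they construct the bilinear form of the optimal feedback, derive a quadratic operator equation for it, and prove eigenvalue decay. Tang [2] treats $P_\pi$ as a function of $\pi$ and characterizes its stationary points by an operator identity. To our knowledge, neither the solvability of that identity nor the infimum of the family has been studied. In related settings, Ye and Tang [10] deliberately impose a dissipation inequality pointwise instead of in the operator order, and Hanna et al. [11] show that quadratic control Lyapunov functions are restrictive for lifted bilinear models.

**Exact linear models.** Equivalence to a linear system under a change of coordinates is classical [12, 13]. Linear Koopman models with inputs were recently characterized by Shang et al. [14] and Deka [15]. Heeg and Worthmann [16] prove, under a mild controllability condition, that such a model containing the coordinate functions forces the plant to be affine, even if infinite dimension is allowed. These works start from a linear model. We start from an order property of costs, and our formula for the infimum applies to plants that have no linear model.

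**Output injection.** The finite-dimensional system that emerges below is linear up to output injection. This structure is familiar from observer design [17], including functional observers with linear error dynamics [18].

### 1.2 Contributions of This Work

1. *Existence* (Theorem 3.6). Let $d_x\ge2$, and let the system be real-analytic or have a complete stabilized closed loop. Then the cost operators have an infimum $P_{\inf}$. It is already determined by arbitrarily small perturbations of a single analytic, respectively complete, closed loop.
2. *Computation* (Theorem 4.5). If an accessibility condition of order $\nu$ also holds, then $\operatorname{rank}P_{\inf}\le d_x+(\nu-1)d_y$, and $P_{\inf}$ is given by a matrix Riccati equation.
3. *Attainment* (Proposition 5.1 and Theorem 5.2). For any smooth system, a policy is stationary if and only if its operator is least. If the linearization is controllable and observable, this happens exactly when the problem is a linear–quadratic regulator (LQR) problem in other coordinates and the policy is its LQR law.
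4. *Examples* (Section 6). The infimum has rank one in both planar examples of [2]. It vanishes for generic polynomial drifts with a constant input field and $h(x)=x$. The rank bound in item 2 is attained.

### 1.3 Notation

We write $L_jg=\mathrm Dg\cdot f_j$ for $j=0,\dots,d_u$, also for vector-valued $g$. Elsewhere the index $j$ runs over $1,\dots,d_u$. The closed-loop field $f_\pi=f_0+\sum_j\pi_jf_j$ has Lie derivative $L_\pi$ and flow $S_\pi^t$. "Smooth" means $C^\infty$. The linearization of (1) is $A=\mathrm Df_0(0)$, $B=[f_1(0),\dots,f_{d_u}(0)]$, $C=\mathrm Dh(0)$, and $B_j$ is the $j$-th column of $B$.

The signal space is $\mathcal Z=L^2(\mathbb R_+;\mathbb R^{d_y}\times\mathbb R^{d_u})$, with elements $w=(a,b)$. Its left shift is $(U^tw)(\tau)=w(t+\tau)$.

## 2 Preliminaries

### 2.1 Admissible Policies and Cost Kernels

Let $\mathbb X\subset\mathbb R^{d_x}$ be a connected open set containing the origin.

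**Definition 2.1 (Admissible policy).** A smooth map $\pi:\mathbb X\to\mathbb R^{d_u}$ with $\pi(0)=0$ is *admissible* if $J_\pi=\mathrm Df_\pi(0)$ is Hurwitz and every forward orbit of $f_\pi$ stays in $\mathbb X$ and tends to $0$. The set of admissible policies is $\mathcal S$. The space of perturbations is $\mathcal V=C_c^\infty(\mathbb X\setminus\{0\};\mathbb R^{d_u})$.

**Assumption 2.2 (Standing assumption).** The maps $f_0,\dots,f_{d_u},h$ are smooth on $\mathbb X$, with $f_0(0)=0$ and $h(0)=0$, and $\mathcal S\neq\emptyset$.

**Lemma 2.3 (Closed-loop geometry).** Let $\pi\in\mathcal S$.

1. $S_\pi^t(x)$ and each of its $x$-derivatives decay exponentially in $t$, locally uniformly in $x$.
2. There is a continuous $\eta:\mathbb X\to(0,\infty)$ such that every smooth $\pi'$ with $|\pi'(x)-\pi(x)|\le\eta(x)|x|$ is admissible.
3. There are $\mathsf M\succ0$ and $\rho_0>0$ such that the ellipsoids $\mathbb E_\rho=\{x^\top\mathsf Mx\le\rho\}$, $\rho\le\rho_0$, are forward invariant. The maximal orbit through any $x\ne0$ meets $\partial\mathbb E_{\rho_0}$ in exactly one point $\vartheta(x)$, and $\vartheta:\mathbb X\setminus\{0\}\to\partial\mathbb E_{\rho_0}$ is a smooth submersion.

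*Proof.* Solve $J_\pi^\top\mathsf M+\mathsf MJ_\pi=-2I$. Choose $\rho_0$ so that $\mathbb E=\mathbb E_{\rho_0}\subset\mathbb X$ and $\mathrm Df_\pi^\top\mathsf M+\mathsf M\,\mathrm Df_\pi\preceq-I$ on $\mathbb E$. Then $2x^\top\mathsf Mf_\pi(x)\le-|x|^2$ on $\mathbb E$.

Every point has a neighborhood that flows into $\mathbb E$ in finite time. In $\mathbb E$, the variational equation is uniformly exponentially stable. Each higher derivative of the flow solves this equation, forced by products of lower derivatives with bounded coefficients. Induction gives (1).

By the converse Lyapunov theorem [19], there is a smooth $V:\mathbb X\to\mathbb R_+$ with compact sublevel sets and $L_\pi V<0$ off the origin. Take $\eta$ small enough that $2x^\top\mathsf Mf_{\pi'}(x)\le-|x|^2/2$ on $\mathbb E$, and $L_{\pi'}V<0$ outside the interior of $\mathbb E$. The second inequality drives every orbit into $\mathbb E$. The first gives convergence and makes $J_{\pi'}$ Hurwitz. This proves (2).

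A nonzero orbit reaches $\partial\mathbb E$ in forward time from outside and in backward time from inside. It crosses transversally and only inward, hence once. The implicit function theorem makes $\vartheta$ smooth. It is a submersion because it is constant on orbits and is the identity on $\partial\mathbb E$. ∎

**Definition 2.4 (Response, cost kernel, and order).** The *response* and *cost kernel* of $\pi\in\mathcal S$ are

$$
Z_\pi(x)=\big[t\mapsto(h,\pi)(S_\pi^tx)\big]\in\mathcal Z,\qquad P_\pi(x,x')=\langle Z_\pi(x),Z_\pi(x')\rangle .
$$

A *sample* is a finite formal sum $\mu=\sum_ic_i[x_i]$ with $c_i\in\mathbb R$ and $x_i\in\mathbb X$. For a map $G$ and a symmetric kernel $R$, put

$$
G\mu=\sum_ic_iG(x_i),\qquad R[\mu]=\sum_{i,i'}c_ic_{i'}R(x_i,x_{i'}).
$$

We write $R\preceq R'$ if $R[\mu]\le R'[\mu]$ for every sample. The *rank* of $R$ is $\dim\operatorname{span}\{R(\cdot,x'):x'\in\mathbb X\}$.

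Thus $P_\pi[\mu]=\|Z_\pi\mu\|^2$ and $v_\pi(x)=P_\pi(x,x)$. By Lemma 2.3(1), the map $Z_\pi:\mathbb X\to\mathcal Z$ is smooth. It satisfies

$$
Z_\pi(S_\pi^tx)=U^tZ_\pi(x),\qquad L_\pi Z_\pi(x)=\partial_tZ_\pi(x). \tag{3}
$$

**Remark 2.5 (Kernels and operators).** Whenever (2) defines a bounded operator, $\langle\mathring\phi(x),P_\pi\mathring\phi(x')\rangle$ is the cost kernel. The features span a dense subspace, so the order on kernels is the Loewner order on operators. Also, a kernel lying between $0$ and that of a bounded (or trace-class) operator is the kernel of such an operator. Working with kernels therefore loses nothing and makes the results independent of the RKHS.

### 2.2 Variation of Responses

The next identity is a vector-valued form of the performance difference formula of dynamic programming; compare [20]. For $\pi\in\mathcal S$ and $w=(a,b)\in\mathcal Z$, define

$$
\Gamma_j^w(t,x)=b_j(t)+\langle U^tw,\,L_jZ_\pi(x)\rangle .
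$$

**Proposition 2.6 (Difference of responses).** Let $(x(t),u(t))$ be a trajectory of (1) in $\mathbb X$, with $u$ continuous and $|x(t)|+|u(t)|$ exponentially decaying. Put $\tilde u(t)=u(t)-\pi(x(t))$. Then

$$
\big(h(x(\cdot)),u\big)-Z_\pi(x(0))=(0,\tilde u)+\sum_j\int_0^\infty\tilde u_j(t)\,U^{t*}L_jZ_\pi(x(t))\,dt. \tag{4}
$$

Equivalently, the inner product of the left side with any $w\in\mathcal Z$ is $\sum_j\int_0^\infty\tilde u_j(t)\Gamma_j^w(t,x(t))\,dt$.

*Proof.* The integral converges in $\mathcal Z$, so it suffices to test against smooth, compactly supported $w$. Put $g(t,x)=\langle U^tw,Z_\pi(x)\rangle$. By (3) and integration by parts, $\partial_tg+L_\pi g=-w(t)\cdot(h,\pi)(x)$. Hence

$$
\frac{d}{dt}g(t,x(t))=-w(t)\cdot\big(h(x(t)),u(t)\big)+\sum_j\tilde u_j(t)\Gamma_j^w(t,x(t)).
$$

Integrate over $\mathbb R_+$, noting that $g$ vanishes for large $t$. ∎

**Corollary 2.7 (First variation).** For $\varpi\in\mathcal V$, the limit

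$$
\zeta_\pi(x,\varpi)=\lim_{\varepsilon\to0}\varepsilon^{-1}\big(Z_{\pi+\varepsilon\varpi}(x)-Z_\pi(x)\big)
$$

exists in $\mathcal Z$. It is linear in $\varpi$ and continuous in $x$, and

$$
\langle w,\zeta_\pi(x,\varpi)\rangle=\sum_j\int_0^\infty\varpi_j(S_\pi^tx)\,\Gamma_j^w(t,S_\pi^tx)\,dt. \tag{5}
$$

*Proof.* For small $\varepsilon$, Lemma 2.3(2) gives $\pi+\varepsilon\varpi\in\mathcal S$. Choose $\mathbb E_\rho$ disjoint from $\operatorname{supp}\varpi$, and $T$ with $S_\pi^Tx$ in the interior of $\mathbb E_\rho$. For $(\varepsilon,x')$ near $(0,x)$, the orbit of $\pi+\varepsilon\varpi$ from $x'$ depends smoothly on $(\varepsilon,x')$ on $[0,T]$ and stays in $\mathbb E_\rho$ afterwards. Apply (4) with $\tilde u(t)=\varepsilon\varpi(x(t))$, which is supported in $[0,T]$, and divide by $\varepsilon$. ∎

## 3 Existence of the Infimum: A Projection Formula

**Problem 1 (Infimum).** Find a kernel $P_{\inf}\succeq0$ that lies below every $P_\pi$, $\pi\in\mathcal S$, and above every other kernel $R\succeq0$ with this property.

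**Assumption 3.1 (Analyticity or completeness).** We have $d_x\ge2$, and at least one of the following holds:

- (A) $f_0,\dots,f_{d_u},h$ are real-analytic;
- (C) some $\pi\in\mathcal S$ has a complete closed loop, meaning $S_\pi^t(\mathbb X)=\mathbb X$ for all $t\ge0$.

We call $\pi\in\mathcal S$ *regular* if its closed loop is complete, or if (A) holds and $\pi$ is analytic. For instance, the closed loop is complete if $\mathbb X=\mathbb R^{d_x}$ and $f_\pi$ grows at most linearly.

### 3.1 Policy-Independent Functionals

Lower bounds come from linear measurements of the response that no policy can influence.

**Definition 3.2 (Policy-independent functionals).** Let $\mathcal W\subset\mathcal Z$ be the closed subspace of all $w$ such that, for every $x$, the number

$$
g_w(x)=\langle w,Z_\pi(x)\rangle
$$

does not depend on $\pi\in\mathcal S$. With $\Pi$ the orthogonal projection onto $\mathcal W$, define

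$$
P_{\inf}(x,x')=\langle\Pi Z_\pi(x),\Pi Z_\pi(x')\rangle. \tag{6}
$$

This kernel does not depend on $\pi$, and $0\preceq P_{\inf}\preceq P_\pi$ for all $\pi\in\mathcal S$. The task is to show that it dominates every other lower bound.

**Lemma 3.3 (Regular policies).** Under Assumption 3.1, a regular policy exists. Let $\pi$ be regular, $w\in\mathcal Z$, and $t\ge0$. If $\langle w,L_jZ_\pi(\cdot)\rangle$ is constant on $S_\pi^t(\mathbb X)$, then it is constant on $\mathbb X$.

*Proof.* Only the analytic case needs an argument. Write an admissible policy as $K(x)x$ with a continuous matrix function $K$. By Whitney's theorem [21], a continuous function on an open set can be approximated by an analytic one within any positive continuous error. Lemma 2.3(2) then gives an analytic admissible policy.

Let $\pi$ be analytic. On a small complex ellipsoid $\{z^*\mathsf Mz<\rho\}$, the holomorphic extension of $f_\pi$ satisfies $2\operatorname{Re}z^*\mathsf Mf_\pi(z)\le-|z|^2$. The integral defining $\langle w,Z_\pi(\cdot)\rangle$ therefore converges uniformly there and is holomorphic. The identity

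$$
\langle w,Z_\pi(x)\rangle=\int_0^Tw(\tau)\cdot(h,\pi)(S_\pi^\tau x)\,d\tau+\langle U^Tw,Z_\pi(S_\pi^Tx)\rangle,
$$

with $T$ large, gives analyticity near every $x\in\mathbb X$. Thus $\langle w,L_jZ_\pi(\cdot)\rangle$ is analytic on the connected set $\mathbb X$. Since $S_\pi^t(\mathbb X)$ is open, the claim follows. ∎

Let $\mathcal N_\pi$ be the closed span of all first variations $\zeta_\pi(x,\varpi)$. Because the system is affine in the input, the first variations at one regular policy account for all changes of policy.

**Proposition 3.4 (Characterization of $\mathcal W$).** For a regular $\pi$ and $w=(a,b)\in\mathcal Z$, the following are equivalent:

1. $w\in\mathcal W$;
2. $w\perp\mathcal N_\pi$;
3. $b$ has a continuous representative for which $\Gamma_j^w=0$ on $\mathbb R_+\times\mathbb X$ for every $j$.

In particular, $\mathcal W=\mathcal N_\pi^\perp$, and $U^t\mathcal W\subset\mathcal W$ for all $t\ge0$.

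*Proof.* Differentiation gives (1)⇒(2), and Proposition 2.6 gives (3)⇒(1).

Assume (2) and fix $x\ne0$. The map $t\mapsto S_\pi^tx$ is a proper injective immersion of $\mathbb R_+$ into $\mathbb X\setminus\{0\}$. Hence every function in $C_c^\infty((0,\infty);\mathbb R^{d_u})$ has the form $\varpi(S_\pi^tx)$ with $\varpi\in\mathcal V$. By (5),

$$
b_j(t)=-\langle U^tw,L_jZ_\pi(S_\pi^tx)\rangle\quad\text{for almost every }t.
$$

The right side is jointly continuous in $(t,x)$. So $b$ has a continuous representative, and the identity holds for all $(t,x)$. For each $t$, it says that $\Gamma_j^w(t,\cdot)$ vanishes on $S_\pi^t(\mathbb X)$. Lemma 3.3 gives (3).

Shift invariance follows from $\Gamma_j^{U^\tau w}(t,x)=\Gamma_j^w(t+\tau,x)$. ∎

### 3.2 Maximality of the Lower Bound

We now add to a given sample several clusters of points, each weighted as a high-order finite difference. A smooth kernel hardly notices these clusters. A policy perturbation that affects only one orbit in each cluster breaks the cancellation and adds a prescribed vector to the response.

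**Lemma 3.5 (Realization of first variations).** Let $d_x\ge2$ and $\pi\in\mathcal S$. Fix an integer $s\ge1$ and a sample $\mu$. For every $\zeta$ in a dense subset of $\mathcal N_\pi$, there are policies $\pi_\delta\in\mathcal S\cap(\pi+\mathcal V)$ and samples $\sigma_\delta$ such that, as $\delta\downarrow0$,

$$
\|\pi_\delta-\pi\|_{C^s}\to0,\qquad Z_{\pi_\delta}(\mu+\sigma_\delta)\to Z_\pi\mu+\zeta.
$$

Moreover, $R[\sigma_\delta]\to0$ and $R[\mu+\sigma_\delta]\to R[\mu]$ for every smooth symmetric kernel $R$.

*Proof.* Sums $\zeta=\sum_{l=1}^m\zeta_\pi(x_l,\varpi^l)$ are dense in $\mathcal N_\pi$. Since $d_x\ge2$, the fibers of $\vartheta$ are nowhere dense. By continuity of $\zeta_\pi$ in $x$, we may therefore require that the $x_l$ are nonzero, that the points $\vartheta(x_l)$ are distinct, and that they differ from $\vartheta(x)$ for every nonzero point $x$ of $\mu$.

Choose vectors $e_l$ with $|\mathrm D\vartheta(x_l)e_l|=1$. Choose a smooth $\chi$ on $\mathbb R^{d_x}$ with $\chi(z)=1$ for $|z|\le1/4$ and $\chi(z)=0$ for $|z|\ge1/2$. Put $\varepsilon=\delta^{s+1/2}$ and

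$$
\pi_\delta=\pi+\varepsilon\sum_l\chi\Big(\frac{\vartheta-\vartheta(x_l)}{\delta}\Big)\varpi^l,\qquad
\sigma_\delta=\frac1\varepsilon\sum_l\sum_{i=0}^{s+1}(-1)^i\binom{s+1}{i}[x_l+i\delta e_l].
$$

The perturbation $\pi_\delta-\pi$ is supported in a fixed compact subset of $\mathbb X\setminus\{0\}$, and its $C^s$ norm is $O(\varepsilon\delta^{-s})=O(\delta^{1/2})$. Thus $\pi_\delta\in\mathcal S$ for small $\delta$.

For any smooth Hilbert-space-valued map $G$, Taylor's formula gives

$$
\|G\sigma_\delta\|\le c\,\delta^{1/2}\|G\|_{C^{s+1}(\mathbb K)},
$$

with a fixed constant $c$ and a fixed compact set $\mathbb K\subset\mathbb X$. In particular, $Z_\pi\sigma_\delta\to0$. Applying the estimate in each variable of $R$ proves the last assertion of the lemma.

It remains to compute the responses. For $1\le i\le s+1$ and small $\delta$,

$$
|\vartheta(x_l+i\delta e_l)-\vartheta(x_l)|=i\delta+O(\delta^2)>\delta/2,
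$$

and the distances to the other points $\vartheta(x_{l'})$ stay bounded below. Hence $\pi_\delta=\pi$ along the $\pi$-orbit of $x_l+i\delta e_l$. The same holds for the points of $\mu$. At all these points, $Z_{\pi_\delta}=Z_\pi$.

Now consider the orbit of $\pi+\varepsilon\varpi^l$ from $x_l$. As in Corollary 2.7, it stays within $O(\varepsilon)$ of $S_\pi^tx_l$ on a fixed interval $[0,T]$, and then follows $f_\pi$. So $|\vartheta-\vartheta(x_l)|=O(\varepsilon)=o(\delta)$ along this entire forward orbit. On it, $\pi_\delta=\pi+\varepsilon\varpi^l$. By uniqueness of solutions,

$$
Z_{\pi_\delta}(x_l)=Z_{\pi+\varepsilon\varpi^l}(x_l)=Z_\pi(x_l)+\varepsilon\,\zeta_\pi(x_l,\varpi^l)+o(\varepsilon).
$$

Summing gives $Z_{\pi_\delta}(\mu+\sigma_\delta)=Z_\pi\mu+Z_\pi\sigma_\delta+\zeta+o(1)$. ∎

**Theorem 3.6 (Existence and locality of the infimum).** Under Assumptions 2.2 and 3.1, the kernel (6) solves Problem 1. More strongly, fix a regular policy $\pi$, an integer $s\ge1$, and $\varepsilon_0>0$. Let $R$ be a symmetric kernel that is positive semidefinite or smooth. If

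$$
R\preceq P_{\pi'}\quad\text{for all }\pi'\in\mathcal S\cap(\pi+\mathcal V)\text{ with }\|\pi'-\pi\|_{C^s}<\varepsilon_0,
$$

then $R\preceq P_{\inf}$.

*Proof.* Fix $\mu$, and take $\zeta,\pi_\delta,\sigma_\delta$ from Lemma 3.5. We have $R[\mu+\sigma_\delta]\to R[\mu]$. For smooth $R$, this is part of the lemma. For $R\succeq0$, it holds because $R[\cdot]^{1/2}$ is a seminorm and $R[\sigma_\delta]\le P_\pi[\sigma_\delta]\to0$.

Passing to the limit in $R[\mu+\sigma_\delta]\le\|Z_{\pi_\delta}(\mu+\sigma_\delta)\|^2$ gives $R[\mu]\le\|Z_\pi\mu+\zeta\|^2$. By Proposition 3.4, the vectors $\zeta$ range over a dense subset of $\mathcal W^\perp$. Taking the infimum over them yields $R[\mu]\le\|\Pi Z_\pi\mu\|^2=P_{\inf}[\mu]$. ∎

**Remark 3.7 (Other policy classes).** By Propositions 2.6 and 3.4, every exponentially decaying trajectory with continuous input satisfies $\Pi(h(x(\cdot)),u)=\Pi Z_\pi(x(0))$. Admitting less smooth or time-varying policies with such trajectories therefore leaves the infimum unchanged. So does restricting $\mathcal S$, for example to policies that are smooth up to the boundary, provided one regular policy and its small perturbations remain.

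**Remark 3.8 (Superposition of trajectories).** By definition, $\mathcal W^\perp$ is the closed span of the differences $Z_{\pi'}(x)-Z_\pi(x)$. Hence

$$
P_{\inf}(x,x)=\inf\Big\{\Big\|\sum_ic_iZ_{\pi_i}(x_i)\Big\|^2:\ \sum_ic_i[x_i]=[x],\ \pi_i\in\mathcal S\Big\}.
$$

This is the lowest cost one can predict by superposing recorded trajectories, as in the fundamental lemma for linear systems [22], while matching every function of the initial state.

## 4 Computation of the Infimum: A Matrix Riccati Equation

### 4.1 The Linear Core and Its Dimension

**Definition 4.1 (Linear core).** The *linear core* $\mathcal L$ is the largest vector space of smooth functions on $\mathbb X$, vanishing at $0$, such that

$$
L_jg\text{ is constant for all }g\in\mathcal L\text{ and }j\ge1,\qquad L_0\mathcal L\subset\mathcal L+\operatorname{span}\{h_1,\dots,h_{d_y}\}. \tag{7}
$$

A largest such space exists because (7) is preserved under sums of spaces. The definition involves no policy and no optimization.

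**Assumption 4.2 (Accessibility of order $\nu$).** The Lie algebra generated by the fields $\operatorname{ad}_{f_0}^if_j$, with $0\le i<\nu$ and $1\le j\le d_u$, spans $\mathbb R^{d_x}$ on a dense subset of $\mathbb X$.

This is a strong accessibility rank condition. It holds for an analytic system with controllable linearization, with $\nu\le d_x$ the controllability index, because $\operatorname{ad}_{f_0}^if_j(0)=(-A)^iB_j$. The following proof uses a filtration of the type found in the invariant subspace algorithms of linear geometric control [23].

**Proposition 4.3 (Finite dimension).** Under Assumption 4.2, $\dim\mathcal L\le d_x+(\nu-1)d_y$.

*Proof.* Put

$$
\mathcal L_0=\{g\in\mathcal L:\mathrm Dg(0)=0\},\qquad\mathcal M=\{g\in\mathcal L+\operatorname{span}\{h_k\}:\mathrm Dg(0)=0\}.
$$

Then $\dim\mathcal L/\mathcal L_0\le d_x$. Since $\mathcal M\cap\mathcal L=\mathcal L_0$, also $\dim\mathcal M/\mathcal L_0\le d_y$.

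For $g\in\mathcal L_0$, the constant $L_jg$ equals its value at the origin, which is $0$. Moreover $\mathrm D(L_0g)(0)=\mathrm Dg(0)A=0$, so $L_0g\in\mathcal M$.

Let $\mathcal L_i=\{g:\ g,L_0g,\dots,L_0^ig\in\mathcal L_0\}$. Then $\mathcal L_{i+1}$ is the kernel of the map $\mathcal L_i\to\mathcal M/\mathcal L_0$ induced by $L_0^{i+1}$. Hence $\dim\mathcal L_i/\mathcal L_{i+1}\le d_y$.

If $g\in\mathcal L_{\nu-1}$, then $L_jL_0^ig=0$ for all $i<\nu$ and $j\ge1$. Thus $g$ is annihilated by the fields in Assumption 4.2 and by all their brackets. It follows that $\mathrm Dg=0$ on a dense set, so $g=0$. Adding the codimensions proves the bound. ∎

### 4.2 The Riccati Equation of the Core

Suppose $\dim\mathcal L<\infty$, and let $\psi$ be a column vector of basis functions. The vectors $a$ with $a\cdot h\in\mathcal L$ form a subspace of $\mathbb R^{d_y}$. An orthogonal change of outputs, which leaves every $P_\pi$ unchanged, therefore gives

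$$
h=(\mathsf C\psi,\ r),
$$

where the components of $(\psi,r)$ are linearly independent. By (7), there are unique matrices $\mathsf A,\mathsf B,\mathsf F$ such that, along all trajectories,

$$
\frac{d}{dt}\psi(x)=\mathsf A\psi(x)+\mathsf Bu+\mathsf Fr(x). \tag{8}
$$

Put $\mathsf G=[\mathsf B\ \ \mathsf F]$. The pair $(\mathsf A,\mathsf G)$ is stabilizable. Indeed, suppose a nonzero complex row $\ell$ satisfies $\ell\mathsf A=\lambda\ell$ and $\ell\mathsf G=0$. Then $e^{\lambda t}\ell\psi(x)=\ell\psi(S_\pi^tx)\to0$, while $\ell\psi\not\equiv0$. Hence $\operatorname{Re}\lambda<0$.

We use the following standard result [7, Theorem 9.1.1]. For a stabilizable pair $(\mathsf A,\mathsf G)$, the equation

$$
\mathsf A^\top\mathsf P+\mathsf P\mathsf A+\mathsf C^\top\mathsf C-\mathsf P\big(\mathsf B\mathsf B^\top+\mathsf F\mathsf F^\top\big)\mathsf P=0 \tag{9}
$$

has a symmetric solution $\mathsf P_+$ that dominates every symmetric $\mathsf P$ for which the left side is positive semidefinite. In particular, $\mathsf P_+\succeq0$.

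**Lemma 4.4 (The infimum factors through the core).** Suppose Assumption 3.1 holds and $\dim\mathcal L<\infty$. Then $P_{\inf}(x,x')=\psi(x)^\top\mathsf P\psi(x')$ for some $\mathsf P\succeq0$.

*Proof.* Let $\mathcal W^\infty$ consist of those $w\in\mathcal W$ whose time derivatives of all orders lie in $\mathcal Z$. Since $\mathcal W$ is closed and shift invariant, $\mathcal W^\infty$ is closed under differentiation. It is dense in $\mathcal W$, because it contains $\int\varphi(t)U^tw\,dt$ for all $w\in\mathcal W$ and $\varphi\in C_c^\infty(0,\infty)$.

Let $\pi$ be regular and $w=(a,b)\in\mathcal W^\infty$. Proposition 3.4 at $t=0$ gives $L_jg_w=-b_j(0)$. By (3) and integration by parts,

$$
L_\pi g_w=-g_{\dot w}-a(0)\cdot h-b(0)\cdot\pi.
$$

Subtracting $\sum_j\pi_jL_jg_w$ gives $L_0g_w=-g_{\dot w}-a(0)\cdot h$. So the space $\{g_w:w\in\mathcal W^\infty\}$ satisfies (7) and is contained in $\mathcal L$.

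A finite-dimensional function space is closed under pointwise limits. Hence $g_w\in\mathcal L$ for all $w\in\mathcal W$. Taking $w=\Pi Z_\pi(x')$ gives $P_{\inf}(\cdot,x')\in\mathcal L$. The claim follows from the symmetry and positivity of $P_{\inf}$. ∎

**Theorem 4.5 (Matrix Riccati formula).** Suppose Assumptions 2.2 and 3.1 hold and $\dim\mathcal L<\infty$. Then

$$
P_{\inf}(x,x')=\psi(x)^\top\mathsf P_+\psi(x'),
$$

where $\mathsf P_+$ is the maximal solution of (9). If $\mathcal L=\{0\}$, then $P_{\inf}=0$. Under Assumption 4.2, the finiteness hypothesis holds automatically, and

$$
\operatorname{rank}P_{\inf}\le d_x+(\nu-1)d_y. \tag{10}
$$

*Proof.* Let $\mathsf P$ be the matrix of Lemma 4.4. For $\pi\in\mathcal S$ and $\mu=\sum_ic_i[x_i]$, put

$$
\mu_t=\sum_ic_i[S_\pi^tx_i],\qquad z(t)=\psi\mu_t,\qquad\xi(t)=(\pi\mu_t,\ r\mu_t).
$$

By (8), $\dot z=\mathsf Az+\mathsf G\xi$. Also $z(t)\to0$ and $|(Z_\pi\mu)(t)|^2=|\mathsf Cz(t)|^2+|\xi(t)|^2$.

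Completing the square with (9) gives

$$
P_\pi[\mu]=z(0)^\top\mathsf P_+z(0)+\int_0^\infty|\xi+\mathsf G^\top\mathsf P_+z|^2\,dt.
$$

So $\psi(x)^\top\mathsf P_+\psi(x')$ is a positive lower bound of all cost kernels. By Theorem 3.6, $\mathsf P_+\preceq\mathsf P$.

For the reverse inequality, let $w\in\mathcal W$ have norm one. Since $U^tw\in\mathcal W$,

$$
\langle w,Z_\pi\mu\rangle=\int_0^tw\cdot Z_\pi\mu\,d\tau+\langle U^tw,\Pi Z_\pi\mu_t\rangle .
$$

Apply the Cauchy–Schwarz inequality, using $\int_0^t|w|^2d\tau+\|U^tw\|^2=1$, and take the supremum over $w$:

$$
z(0)^\top\mathsf Pz(0)\le\int_0^t\big(|\mathsf Cz|^2+|\xi|^2\big)\,d\tau+z(t)^\top\mathsf Pz(t).
$$

Equality holds at $t=0$. Differentiating there gives, for $(z,\xi)=(z(0),\xi(0))$,

$$
|\mathsf Cz|^2+|\xi|^2+2z^\top\mathsf P(\mathsf Az+\mathsf G\xi)\ge0. \tag{11}
$$

We can arrange that the components of $(\psi,\pi,r)$ are linearly independent. To do so, choose $\varpi\in\mathcal V$ with components independent modulo the span of the components of $(\psi,\pi,r)$, and replace $\pi$ by $\pi+\varepsilon\varpi$ for a small $\varepsilon\neq0$. Then $(z(0),\xi(0))$ takes every value as $\mu$ varies. Setting $\xi=-\mathsf G^\top\mathsf Pz$ in (11) shows that $\mathsf P$ makes the left side of (9) positive semidefinite. Hence $\mathsf P\preceq\mathsf P_+$.

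The last assertion follows from Proposition 4.3. ∎

**Remark 4.6 (Outputs become inputs).** Equation (9) is the LQR equation of (8) with $r$ treated as a second control input. On one orbit, $r$ is determined by the state. On a signed sample, it can be varied independently of $\psi$, and the theorem shows that the Loewner order exploits this freedom in full.

## 5 Attainment of the Infimum: A Rigidity Theorem

**Problem 2 (Attainment).** Determine when some $P_\pi$ lies below all the others, and when the stationarity condition $\mathrm DP_\pi=0$ has a solution.

This section does not need Assumption 3.1. When that assumption holds, $P_\pi$ is least exactly when $P_\pi=P_{\inf}$. We read $\mathrm DP_\pi(\varpi)$ as the pointwise derivative of the kernel $P_{\pi+\varepsilon\varpi}$ at $\varepsilon=0$, and define

$$
\Delta_j(x,x')=\pi_j(x')+\langle L_jZ_\pi(x),Z_\pi(x')\rangle .
$$

### 5.1 Stationary Policies

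**Proposition 5.1 (Stationarity and minimality).** For $\pi\in\mathcal S$, the following are equivalent:

1. $P_\pi\preceq P_{\pi'}$ for all $\pi'\in\mathcal S$;
2. $P_\pi[\mu]\le P_{\pi'}[\mu]$ for all $\pi'\in\mathcal S$ and all samples with at most two points;
3. $\mathrm DP_\pi(\varpi)=0$ for all $\varpi\in\mathcal V$;
4. $\Delta_j=0$ on $\mathbb X\times\mathbb X$ for every $j$;
5. $v_\pi\le v_{\pi'}$ for all $\pi'\in\mathcal S$, and each $L_jZ_\pi(x)$ is independent of $x$.

*Proof.* (1)⇒(2) is immediate. For (2)⇒(3), differentiate $P_{\pi+\varepsilon\varpi}[\mu]$ at its minimum $\varepsilon=0$ and polarize.

(3)⇒(4). For $w=Z_\pi(x')$, equation (3) gives

$$
\Gamma_j^w(t,x)=\Delta_j(x,S_\pi^tx'). \tag{12}
$$

By (5), $\mathrm DP_\pi(\varpi)(x,x')=\int_0^\infty\Lambda(S_\pi^tx,S_\pi^tx')\,dt$, where

$$
\Lambda(x,x')=\sum_j\big[\varpi_j(x)\Delta_j(x,x')+\varpi_j(x')\Delta_j(x',x)\big].
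$$

Replace $(x,x')$ by $(S_\pi^\tau x,S_\pi^\tau x')$ and differentiate at $\tau=0$. This gives $\Lambda=0$. If $x\notin\{0,x'\}$, we can prescribe $\varpi(x)$ freely while keeping $\varpi(x')=0$. So $\Delta_j(x,x')=0$ for such pairs, and everywhere by continuity.

(4)⇒(1). By (12) and Proposition 2.6, the vector $Z_{\pi'}\mu-Z_\pi\mu$ is orthogonal to every $Z_\pi(x')$. Hence $P_{\pi'}[\mu]=P_\pi[\mu]+\|Z_{\pi'}\mu-Z_\pi\mu\|^2$.

(4)⇒(5). Optimality follows from item 1. Put $\omega=L_jZ_\pi(x)-L_jZ_\pi(\tilde x)$. For every $x'$,

$$
\langle\omega,Z_\pi(x')\rangle=\Delta_j(x,x')-\Delta_j(\tilde x,x')=0.
$$

But $\omega$ is a difference of derivatives of $Z_\pi$, so it lies in the closed span of the vectors $Z_\pi(x')$. Thus $\omega=0$.

(5)⇒(4). Optimality gives $\mathrm DP_\pi(\varpi)(x,x)=0$. As above, $\Lambda(x,x)=0$ for every $\varpi$, so $\Delta_j(x,x)=0$. Since $L_jZ_\pi$ is constant, $\Delta_j(x,x')=\Delta_j(x',x')=0$. ∎

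The second half of item 5 says that the linearized closed-loop response to an input impulse is the same at every state. We now turn this property into linear coordinates.

### 5.2 Global Linearization

**Theorem 5.2 (Rigidity).** Suppose Assumption 2.2 holds, $(A,B)$ is controllable, and $(C,A)$ is observable. Let $\mathsf P_{\mathrm{LQR}}$ be the stabilizing Riccati solution for $(A,B,C)$. A policy $\pi\in\mathcal S$ satisfies the conditions of Proposition 5.1 if and only if there is a diffeomorphism $\Psi$ of $\mathbb X$ onto an open subset of $\mathbb R^{d_x}$, with $\Psi(0)=0$, such that in the coordinates $z=\Psi(x)$,

$$
\dot z=Az+Bu,\qquad h=Cz,\qquad\pi=-B^\top\mathsf P_{\mathrm{LQR}}\,z.
$$

*Proof.* Put $K=\mathrm D\pi(0)$, $J=A+BK$, and $O=\mathrm DZ_\pi(0)$. Then

$$
(Oz)(t)=(Ce^{tJ}z,\ Ke^{tJ}z).
$$

If $Oz=0$, then $e^{tJ}z=e^{tA}z$ and $Ce^{tA}z=0$. So $O$ is injective by observability.

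Assume the conditions of Proposition 5.1. Then $L_jZ_\pi(x)=L_jZ_\pi(0)=OB_j$ for all $x$. By (3),

$$
L_jL_\pi^iZ_\pi=\partial_t^iL_jZ_\pi=OJ^iB_j,
$$

which is also independent of $x$. Expand the iterated commutator of $L_\pi$ with $L_j$ and apply it to $Z_\pi$. Every term with a leftmost factor $L_\pi$ vanishes, so

$$
\mathrm DZ_\pi(x)\,\operatorname{ad}_{f_\pi}^if_j(x)=(-1)^iOJ^iB_j\qquad\text{for all }x\in\mathbb X.
$$

The pair $(J,B)$ is controllable. Hence the range of $\mathrm DZ_\pi(x)$ contains the $d_x$-dimensional space $\operatorname{ran}O$, and so equals it. Since $\mathbb X$ is connected and $Z_\pi(0)=0$, it follows that $Z_\pi=O\Psi$ for a local diffeomorphism $\Psi:\mathbb X\to\mathbb R^{d_x}$ with $\Psi(0)=0$.

By (3), $\Psi(S_\pi^tx)=e^{tJ}\Psi(x)$. If $\Psi(x)=\Psi(x')$, then $\Psi(S_\pi^tx)=\Psi(S_\pi^tx')$ for all $t$. For large $t$, both points lie in a neighborhood of $0$ on which $\Psi$ is injective. Thus $S_\pi^tx=S_\pi^tx'$ and $x=x'$. So $\Psi$ is a diffeomorphism onto its image.

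Evaluating $Z_\pi=O\Psi$ at time zero gives $h=C\Psi$ and $\pi=K\Psi$. Also $L_j\Psi=B_j$ and $L_\pi\Psi=J\Psi$, so $L_0\Psi=A\Psi$. Finally, the matrix $\mathsf P=O^*O$ satisfies

$$
J^\top\mathsf P+\mathsf PJ+C^\top C+K^\top K=0,\qquad\big(\Delta_j(x,x')\big)_j=(K+B^\top\mathsf P)\Psi(x'). \tag{13}
$$

Since $\Delta_j=0$, we obtain $K=-B^\top\mathsf P$. As $J$ is Hurwitz, $\mathsf P=\mathsf P_{\mathrm{LQR}}$.

Conversely, suppose such coordinates exist. In them, $Z_\pi=Oz$ with $K=-B^\top\mathsf P_{\mathrm{LQR}}$ and $O^*O=\mathsf P_{\mathrm{LQR}}$. The formula for $\Delta_j$ in (13) then gives $\Delta_j=0$. ∎

**Remark 5.3 (Consequence for Koopman–Riccati synthesis).** Under the hypotheses of Theorem 5.2, the stationarity condition of [2, Section 4.1], read on kernels, has no solution unless the problem is linear in some coordinates. However, the policy formula in [2] uses only the diagonal of that condition. Before Yosida approximation, this is $\Delta_j(x,x)=0$, or $\pi_j=-\tfrac12L_jv_\pi$, which is the Hamilton–Jacobi–Bellman condition. The Koopman–Riccati equation therefore remains a valid condition for pointwise optimality. What fails is minimality of its solution as an operator.

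**Remark 5.4 (Scope of the hypotheses).** The proofs in Sections 2, 3 and 5 do not use $d_y<\infty$, and they apply unchanged to $\ell^2$-valued $h$. So a richer sum-of-squares representation of the state cost cannot avoid Theorem 5.2.

The controllability hypotheses cannot simply be dropped. Take $f_0(x)=-x$, $f_j=0$, and $h_k(x)=\sin x_k$. The zero policy then has the least cost kernel, and this kernel has infinite rank.

## 6 Examples

### 6.1 A Planar Example with a Known Optimal Cost

The first example of [2] is

$$
\dot x_1=-x_1+x_2,\qquad\dot x_2=-\tfrac12x_1-\tfrac12x_2(1-\gamma^2)+\gamma u,\qquad\gamma=2+\cos2\pi x_1,
$$

with $h(x)=x$. We take $\mathbb X=\mathbb R^2$. The optimal feedback $u=-\gamma x_2$ is admissible, and its cost is $\tfrac12x_1^2+x_2^2$.

If $g\in\mathcal L$, then $\gamma\,\partial_2g$ is a constant $b$, so $g=\alpha(x_1)+bx_2/\gamma$. By (7), $L_0g$ is affine in $x_2$. Its $x_2^2$ coefficient is $b(1/\gamma)'$, so $b=0$. Thus every member of $\mathcal L$ depends only on $x_1$. Applying (7) to $L_0g=\alpha'(x_1)(x_2-x_1)$ now shows that $\alpha'$ is constant. Conversely, $\operatorname{span}\{x_1\}$ satisfies (7).

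Hence $\psi=x_1$, $r=x_2$, and (9) reads $-2\mathsf P+1-\mathsf P^2=0$. Therefore

$$
P_{\inf}(x,x')=(\sqrt2-1)\,x_1x_1'.
$$

In particular, every positive operator below all the $P_\pi$ assigns zero cost to the whole $x_2$-axis.

### 6.2 A Chemical Reactor

With the parameters and scaling of [2, Section 5.2], the stirred-tank reactor is

$$
\dot x_1=-x_1-\varrho(x),\qquad\dot x_2=-6.5\,x_2+\beta\varrho(x)+2.75\,u,\qquad\beta=\frac{2500}{239},
$$

with $h(x)=x$. Here $\varrho$ is the scaled deviation of the Arrhenius reaction rate from its steady value. Take any domain $\mathbb X$ of positive temperatures that has an admissible policy. Then $\varrho$ is analytic, and $\partial_2^2\varrho\neq0$ on a dense set.

For $g\in\mathcal L$, both $\partial_2g$ and $\partial_2L_0g$ are constant. Thus

$$
0=\partial_2^2L_0g=(\beta\,\partial_2g-\partial_1g)\,\partial_2^2\varrho,
$$

so $g$ is a multiple of $\beta x_1+x_2$. The span of this function satisfies (7). It is the classical reaction invariant [24], the combination of the mass and energy balances in which the kinetics cancel.

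Put $N=(1+\beta^2)^{1/2}$, $\psi=(\beta x_1+x_2)/N$, and $r=(\beta x_2-x_1)/N$. Then

$$
\mathsf A=-1-\frac{5.5}{N^2},\qquad\mathsf B=\frac{2.75}{N},\qquad\mathsf F=-\frac{5.5\beta}{N^2},\qquad\mathsf C=1.
$$

The infimum is $P_{\inf}(x,x')=\mathsf P_+\psi(x)\psi(x')$, where

$$
\mathsf P_+=\Big(|\mathsf A|+\sqrt{\mathsf A^2+\mathsf B^2+\mathsf F^2}\Big)^{-1}\approx0.444.
$$

### 6.3 Generic Polynomial Systems

**Proposition 6.1 (Vanishing of the infimum).** Suppose Assumption 2.2 holds, $d_x\ge2$, $h(x)=x$, and $f_1$ is a nonzero constant vector. Let $f_0$ be a polynomial of degree $k\ge2$ with top homogeneous part $\Phi$. If the iterates

$$
\Phi(f_1),\ \Phi(\Phi(f_1)),\ \dots,\ \Phi^{\circ d_x}(f_1)
$$

are linearly independent, then $P_{\inf}=0$. For fixed $f_1$ and $k$, this independence holds outside a proper algebraic subset of the coefficients of $f_0$.

*Proof.* Suppose $e\in\mathbb R^{d_x}$ is such that $\partial_eg$ is constant for all $g\in\mathcal L$. Then $\partial_e\mathrm Dg=0$. By (7) and $h(x)=x$, the function $\partial_eL_0g$ is also constant. Hence

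$$
0=\partial_e^kL_0g=\mathrm Dg\cdot\partial_e^kf_0=k!\,\partial_{\Phi(e)}g\qquad\text{for all }g\in\mathcal L.
$$

Starting from $e=f_1$, induction shows that the derivative along each listed vector annihilates $\mathcal L$. If these vectors are independent, then $\mathcal L=\{0\}$, and Theorem 4.5 applies.

Their determinant is a polynomial in the coefficients of $\Phi$. It is not identically zero: in a basis beginning with $f_1$, take $\Phi(x)=(x_{d_x}^k,x_1^k,\dots,x_{d_x-1}^k)$. ∎

### 6.4 Systems of Maximal Rank

**Proposition 6.2 (Sharpness).** For all $d_x\ge2$, $d_y\ge1$, and $1\le\nu\le d_x$, there is an analytic system satisfying Assumptions 2.2 and 4.2 for which (10) is an equality. Among analytic systems of dimension $d_x\ge2$ that satisfy Assumption 2.2, have controllable linearization, and have $h(x)=x$, the largest rank of $P_{\inf}$ is exactly $d_x^2$.

*Proof.* Consider the linear system

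$$
\dot z_i=z_{i+1}\ \ (i<\nu),\qquad\Big(\frac d{dt}-1\Big)^\nu z_1=u_1,\qquad\dot z_i=z_i+u_{i-\nu+1}\ \ (\nu<i\le d_x).
$$

Its controllability index is $\nu$. Let $\mathbb X$ be an open invariant ellipsoid of a stabilizing linear feedback. For $1\le k\le d_y$ and $0\le i\le\nu-1$, put

$$
g_{k,i}=(L_0-k)^i\big(z_1+z_1^{k+1}\big),\qquad h_k=g_{k,\nu-1}.
$$

The function $g_{k,i}$ involves only $z_1,\dots,z_{i+1}$. So $(d/dt-k)g_{k,i}=g_{k,i+1}$ along every trajectory when $i\le\nu-2$.

For $\lambda>0$, $m\ge1$, and a signal $y$ that decays exponentially with its derivatives, integration by parts gives

$$
y(0)=(-1)^m\int_0^\infty\frac{t^{m-1}}{(m-1)!}e^{-\lambda t}\Big(\frac d{dt}-\lambda\Big)^my\,dt.
$$

Apply this formula to $g_{k,i}$ for $i\le\nu-2$, to $(L_0-1)^iz_1$ for $i<\nu$, and to $z_i$ for $i>\nu$. Each function becomes an integral of one output or one input against a weight that does not depend on the policy. Each is therefore of the form $g_w=\langle w,\Pi Z_\pi(\cdot)\rangle$ with $w\in\mathcal W$.

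The last two families span the linear functions. The nonlinear part of $g_{k,i}$ is homogeneous of degree $k+1$, and the last variable it involves is $z_{i+1}$. So these $d_x+(\nu-1)d_y$ functions are linearly independent. The vectors $\Pi Z_\pi(z)$ must then span a space of at least that dimension, which proves equality in (10).

Now take $\nu=d_y=d_x$. The rows of $\mathrm Dh(0)$ are the coefficient vectors of the polynomials $(\lambda-k)^{d_x-1}$, $k=1,\dots,d_x$, and these are independent. On a small enough ellipsoid, $x=h(z)$ is thus an analytic coordinate system. In it, the state cost is $|x|^2$ and the rank is $d_x^2$. The matching upper bound is (10) with $\nu\le d_x=d_y$. ∎

## 7 Conclusions and Discussions

**Conclusion of this paper.** The LQR solution is both the pointwise optimal cost and the infimum of the cost operators. For nonlinear systems, these are in general different objects. Under Assumption 3.1 the infimum still exists, and under Assumption 4.2 it is the solution of a finite-dimensional LQR problem on the linear core. Any Koopman method that seeks a positive operator below every $P_\pi$ is then limited by this finite-rank kernel, whatever the RKHS or the amount of data. This supports imposing Koopman inequalities pointwise on the features, as in [10].

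**Future directions.** The cost kernels depend on the representation $h$ and not only on the state cost $|h|^2$. Adding outputs can enlarge the linear core. Optimizing over representations of a fixed cost may therefore give useful lower bounds on the optimal cost, each certified by one matrix Riccati equation.

**Open problems.** We have not settled the existence of the infimum when $d_x=1$, where there is no direction transverse to the orbits. It also remains open for non-analytic systems with no complete stabilized closed loop, where Lemma 3.3 is unavailable. All results here concern exact cost operators, and the order structure of their Yosida and sampled approximations remains to be determined.
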